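# Central Limit Theorems for Connected Sub-graph Detection on the Planar Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove central limit theorems for statistics that maximize over the connected sub-graphs of the $n\times n$ grid with IID node values. For every non-degenerate noise law of finite variance, the weight of the heaviest connected sub-graph is asymptotically normal, with variance of order $n^2$, whenever that weight grows like $n^2$. For Gaussian noise the same holds when the sub-graph must contain any prescribed fraction $\rho\in(0,1)$ of the nodes. The Gaussian scan statistic, which divides the weight by the square root of the size, is asymptotically normal when the size is capped at a sufficiently small fixed fraction of the grid. Without a cap, and for any non-degenerate noise of finite variance, it is asymptotically normal for all but countably many baselines below a critical value. We do not show that a specified baseline avoids this countable set. The proofs need no decay of correlations for the optimal sub-graph.

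## 1 Introduction

Suppose that a value $x_v$, such as a pixel intensity or a disease count, is observed at each node of a planar grid. An outbreak along a river, or an object in an image, raises the values on a connected set of unknown shape. A natural test maximizes a score over all connected sets and rejects when the maximum is large [1, 2, 3]. Qian, Saligrama and Chen [1] describe the connected sets by a linear matrix inequality in order to compute this maximum, and [4, 5] develop the resulting relaxations. To turn the maximum into a decision one also needs its distribution under the null hypothesis.

This distribution is hard to analyze. There are exponentially many overlapping candidates, the optimization is NP-hard on general graphs [1], and changing one observation may rearrange the optimal set far away. Gumbel limits are known for scans over rectangles [7, 8], and minimax detection rates are known for several classes of clusters [6]. In probability, the heaviest connected subset of a box is called a *greedy lattice animal*. Dembo, Gandolfi and Kesten [9] identified a phase in which its weight is proportional to the volume, and Hammond [10] proved a law of large numbers there. To our knowledge, no limit distribution was known for this weight or for the connected scan statistic.

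Our main result is a central limit theorem throughout that phase in two dimensions, for every non-degenerate IID noise of finite variance. It covers Gaussian, Poisson and Bernoulli data. We then obtain normal limits for the size-constrained problem and the scan statistic of [1], under the restrictions given in the abstract.

The proof compares two quantities of the same order. Replacing the solution inside an $r\times r$ square costs $O(r)$, and a sum of $r^2$ martingale differences fluctuates on the scale $r$. The cost is bounded on this scale, while a Gaussian fluctuation is not. This comparison is the one made by Imry and Ma [14] and Aizenman and Wehr [15] for random-field spin systems. We apply it to the difference between the global optimum and a sum of independent block optima, and conclude that this difference has negligible variance.

Sec.2 defines the statistics and Sec.3 states the limit theorems. Sec.4 compares the method with earlier ones, and Sec.5 gives consequences for testing. Complete proofs are in the supplementary section.

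## 2 Problem Setup

Let $V=\{1,\dots,n\}^2$ with nearest-neighbor edges, and let $N=n^2$. Let $\Lambda$ be the family of connected subsets of $V$, including the empty set. The $x_v$ are independent copies of a variable $X$ with
$$0<\operatorname{Var}X<\infty .$$
Write $x(S)=\sum_{v\in S}x_v$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Ties between optimal sets are broken by a fixed rule.

We study three statistics.

**(1) Penalized statistic:** For $\lambda\in\mathbb R$,
$$F_n(\lambda)=\max_{S\in\Lambda}\ \{x(S)-\lambda|S|\}. \tag{1}$$
This is the weight of the heaviest connected sub-graph for the weights $x_v-\lambda$. In an exponential family with log-moment generating function $\psi$ and known signal parameter $\theta>0$, the log generalized likelihood ratio is $\theta F_n(\psi(\theta)/\theta)$. For a Gaussian mean $\mu>0$ it is $\mu F_n(\mu/2)$.

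**(2) Size-constrained statistic:**
$$M_n(k)=\max\{x(S):S\in\Lambda,\ |S|=k\}. \tag{2}$$

**(3) Scan statistic:** For a baseline $b$, or a size cap $k$,
$$T_n(b)=\max_{\emptyset\ne S\in\Lambda}\frac{x(S)-b|S|}{\sqrt{|S|}},\qquad 
T_n^{\le k}=\max_{S\in\Lambda,\ 1\le|S|\le k}\frac{x(S)}{\sqrt{|S|}}. \tag{3}$$
The Gaussian statistic of [1] is $T_n(0)$, and Algorithm 1 of [1] with sizes $1,\dots,k$ targets $T_n^{\le k}$. For equal populations, the Poisson statistic of [1] is a multiple of $T_n(b)$.

### 2.1 First-Order Behavior

The following lemma is essentially known [9, 10]. We prove it under our moment assumption.

**Lemma 1.** *$F_n(\lambda)/N$ converges in $L^2$ to a constant $f(\lambda)\ge0$, and in probability uniformly on compact sets of $\lambda$. The function $f$ is convex, tends to $0$ at $+\infty$, and is strictly decreasing where it is positive. The critical value*
$$\lambda_c=\sup\{\lambda:f(\lambda)>0\}$$
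*satisfies $\lambda_c>EX$. It is finite if $X$ is standard Gaussian.*

Thus $F_n(\lambda)$ grows like $N$ exactly when $\lambda<\lambda_c$.

## 3 Characterizing the Null Distribution

Sec.3.1 gives a criterion under which two statistics have the same fluctuations. Sec.3.2 applies it to Eq.(1), and Sec.3.3 to Eq.(2) and Eq.(3).

### 3.1 Martingale Characterization

We start with a fact about martingales. Cut $\{1,\dots,H\}$ into consecutive intervals of length $4^j$, called *level-$j$ intervals*. Write $d(I)=\sum_{m\in I}d_m$, and let $\operatorname{avg}$ denote an arithmetic mean.

**Lemma 2.** *For each $n$, let $d_1,\dots,d_H$ be martingale differences for a filtration $(\mathcal F_m)$, where every fixed power of $4$ divides $H=H_n$ for large $n$. Suppose $|d_m|\le\xi_m$, where $\xi_m$ is independent of $\mathcal F_{m-1}$ and has the law of a fixed square-integrable variable $\xi$. Suppose also that, for some constant $C$,*
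$$\lim_{j\to\infty}\ \limsup_{n\to\infty}\ \operatorname*{avg}_{I\text{ of level }j}P\big(d(I)<-C2^j\big)=0. \tag{4}$$
*Then $\sum_mEd_m^2=o(H)$.*

The proof finds a scale at which the average conditional variance on an interval can be predicted from a short initial segment. At that scale $d(I)/\sqrt{|I|}$ is close to a mixture of Gaussians, and Eq.(4) forces their variances to vanish.

Now fix $\lambda$ and put $w_v=x_v-\lambda$. Let $\mathcal B_r$ be the $\lfloor n/r\rfloor^2$ disjoint squares of side $r$ laid out from the corner $(1,1)$. For a square $B$, let $\partial B$ be the ring of its nodes that lie on its four sides. Define
$$W_B=\max\{w(A):\partial B\subseteq A\subseteq B,\ A\text{ connected}\},\qquad \kappa_B=\sum_{v\in\partial B}|w_v|.$$
Let $x^B$ be obtained from $x$ by resampling the values in $B$ independently.

Call a sequence of statistics $Y_n(x)$ **$\lambda$-local** if there are constants $L$ and $C$ such that:

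- **(L1)** $|Y_n(x)-Y_n(x')|\le L\sum_v|x_v-x'_v|$ for all $x,x'$.
- **(L2)** As $r\to\infty$ through powers of two,
$$\limsup_{n\to\infty}\ \operatorname*{avg}_{B\in\mathcal B_r}P\Big(Y_n(x^B)-Y_n(x)<W_B(x^B)-W_B(x)-Cr\Big)\longrightarrow0.$$

**Theorem 3.** *If $Y_n$ and $Y'_n$ are both $\lambda$-local, then $\operatorname{Var}(Y_n-Y_n')=o(N)$.*

**Remark:** The constant $C$ need not be small. The error allowed in (L2) may be many times the standard deviation of $W_B$.

### 3.2 The Heaviest Connected Sub-graph

For a square $D$, let $F_D(\lambda)$ be the maximum in Eq.(1) over connected subsets of $D$.

**Theorem 4.** *Let $0<\operatorname{Var}X<\infty$ and $\lambda<\lambda_c$. Then $\operatorname{Var}F_n(\lambda)/N$ converges to a limit $\sigma^2(\lambda)\in(0,\infty)$, and*
$$\frac{F_n(\lambda)-EF_n(\lambda)}{n}\ \Rightarrow\ \mathcal N\big(0,\sigma^2(\lambda)\big).$$
*For finitely many values of $\lambda<\lambda_c$ the convergence is joint, with a jointly Gaussian limit. Moreover, as $\ell\to\infty$ through powers of two,*
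$$\limsup_{n\to\infty}\ \frac1N\operatorname{Var}\Big(F_n(\lambda)-\sum_{D\in\mathcal B_\ell}F_D(\lambda)\Big)\longrightarrow0. \tag{5}$$

The proof shows that the optimal set meets most large squares. It can be modified inside such a square at the cost of adding the ring. Hence $F_n(\lambda)$ and the block sums are $\lambda$-local, and Thm.3 gives Eq.(5).

### 3.3 Size Constraints & Normalization

A size constraint corresponds to a penalty $\lambda$ by duality. For Gaussian noise, the next proposition ensures that this penalty is below $\lambda_c$. We write $\partial f$ for the subdifferential and $f'_\pm$ for the one-sided derivatives.

**Proposition 5.** *If $X$ is standard Gaussian, then $f'_-(\lambda_c)=0$. Consequently, for every $\rho\in(0,1)$ there is $\lambda<\lambda_c$ with $-\rho\in\partial f(\lambda)$.*

**Theorem 6.** *Let $X$ be standard Gaussian, let $k/N\to\rho\in(0,1)$, and take $\lambda$ as in Prop.5.*

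*(a) We have $\operatorname{Var}(M_n(k)-F_n(\lambda))=o(N)$. Hence*
$$\frac{M_n(k)-EM_n(k)}n\Rightarrow\mathcal N\big(0,\sigma^2(\lambda)\big),$$
*with a jointly Gaussian limit for finitely many values of $\rho$.*

*(b) Let $\rho_0=-f'_+(\lambda_c/2)>0$. If $\rho<\rho_0$, then*
$$T_n^{\le k}-ET_n^{\le k}\Rightarrow\mathcal N\big(0,\sigma^2(\lambda)/\rho\big).$$

For the statistic without a cap we return to general noise. Let $\mathcal K(b)$ be the set of maximizers of the deterministic function $\lambda\mapsto(\lambda-b)f(\lambda)$.

**Theorem 7.** *Let $0<\operatorname{Var}X<\infty$.*

*(a) For all but countably many $b<\lambda_c$, the set $\mathcal K(b)$ is a single point.*

*(b) If $b<\lambda_c$ and $\mathcal K(b)=\{\lambda\}$, then*
$$T_n(b)-\operatorname{median}T_n(b)\Rightarrow\mathcal N\Big(0,\frac{(\lambda-b)\,\sigma^2(\lambda)}{f(\lambda)}\Big).$$

*(c) If $b<\lambda_c$ and $\mathcal K(b)$ has $q<\infty$ points, then w.h.p. $T_n(b)$ is the maximum of $q$ variables that, after separate deterministic centerings, have a jointly Gaussian limit.*

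**Remark:** (1) We have not proved that $\mathcal K(EX)$ is a single point, or finite, even for Gaussian noise. At exactly that baseline, Thm.7 is conditional. (2) Thm.4 and Thm.6 need no such condition.

## 4 Alternative Approaches

**Block decomposition:** Functionals with a wired boundary, such as $W_B$, are a standard route to laws of large numbers in spatial optimization [18]. Blocks of side $\ell$ approximate $F_n$ with an error bound of order $N/\ell$. For $\ell=o(n)$ this exceeds the fluctuation scale $n$. Eq.(5) shows that the error is nevertheless almost deterministic.

**Stabilization:** The central limit theorems for minimal spanning trees [11] and percolation clusters [12] show that the effect of one input is determined by its surroundings. Chatterjee's theorem for the random field Ising model [13] uses the monotonicity of that model. We know of no comparable structure for the heaviest connected sub-graph, and we do not prove that it stabilizes.

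**Rounding by disorder:** Aizenman and Wehr [15] play a boundary-order bound against a martingale central limit theorem to rule out first-order transitions in two dimensions. Dario, Harel and Peled [16] give quantitative multi-scale versions. These works are the closest to our method. Lemma 2 is a form of their argument that needs no stationarity and allows atoms in the noise, and Prop.5 is a rounding statement of their type. Our variance lower bound follows the projection method of [17], and Lemma 11 is a modification argument in the spirit of [19].

## 5 Consequences for Detection

**Corollary 8.** *Take a statistic with a normal limit from Thm.4, Thm.6 or Thm.7(b), centered and scaled as there. Reject when it exceeds the upper $\alpha$-quantile of that limit. The level of this test tends to $\alpha$. If $\mu\ge0$ is added to the values on a set $S_0$ with $\mu|S_0|=o(n)$, its power also tends to $\alpha$.*

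**Discussion:**

(1) Calibration reduces to a center and a variance. The variance $\sigma^2(\lambda)$ is a constant that can be approximated on grids of fixed size. We do not give a formula for the center, or a rate of convergence.

(2) Allowing connected sets of size proportional to $N$ costs power. In Gaussian noise, a square of about $N^{0.4}$ nodes with $\mu=1$ is detected with probability tending to one by a scan over squares [6]. By Cor.8, the tests above have trivial power against it.

(3) In dimension $d$ the boundary cost is $r^{d-1}$ and the fluctuation scale is $r^{d/2}$. The argument therefore stops at $d=2$, and we leave $d\ge3$ open.

## Supplementary Section

We use the Efron–Stein inequality: for a function $Y$ of independent inputs, $\operatorname{Var}Y\le\frac12\sum_iE(Y-Y^{(i)})^2$, where $Y^{(i)}$ has input $i$ resampled. Under (L1), a function of $m$ node values thus has variance at most $L^2m\operatorname{Var}X$. When $\lambda$ is fixed we write $f=f(\lambda)$ and $\beta=E|X-\lambda|$. Note that $E\kappa_B\le4\beta r$ for a square of side $r$.

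### A. Local modifications and proof of Lemma 1

**Lemma 9.** *Always $W_B+\kappa_B\ge0$. If $S\in\Lambda$ meets $\partial B$, then:*

*(a) $(S\setminus B)\cup A$ is connected for every connected $A$ with $\partial B\subseteq A\subseteq B$.*

*(b) $w(S\cap B)\le W_B+\kappa_B$.*

*Proof.* Taking $A=\partial B$ gives the first claim. From any node of $S$, follow a path in $S$ until it first reaches $\partial B$. Before that time the path stays outside $B$ if it started outside, and inside $B$ if it started inside. This proves (a). It also shows that $(S\cap B)\cup\partial B$ is connected, which gives (b). ∎

*Proof of Lemma 1.* Fix $r$. The rings of neighboring squares are adjacent, so the union of the sets attaining $W_B$, $B\in\mathcal B_r$, is connected. Hence $F_n\ge\sum_BW_B$.

A connected set that meets $B$ but not $\partial B$ lies inside $B$. So every $S\in\Lambda$ satisfies
$$w(S)\le\sum_{B\in\mathcal B_r:\ S\cap\partial B\ne\emptyset}(W_B+\kappa_B)+\zeta, \tag{6}$$
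where $\zeta$ is $\max_B\sum_{v\in B}|w_v|$ plus the sum of $|w_v|$ over the at most $2rn$ uncovered nodes. The expected maximum of $m$ IID integrable variables is $o(m)$, so $E\zeta=o(N)$. It follows that
$$\frac{EW_B}{r^2}\le\liminf\frac{EF_n}N\le\limsup\frac{EF_n}N\le\frac{EW_B}{r^2}+\frac{4\beta}r .$$
Letting $r\to\infty$ shows that $f=\lim EF_n/N$ exists, and that
$$fr^2-4\beta r\le EW_B\le fr^2. \tag{7}$$
Efron–Stein gives convergence in $L^2$.

The functions $F_n/N$ are convex, non-increasing and 1-Lipschitz in $\lambda$. The limit $f$ inherits these properties, and the convergence is locally uniform. Since $0\le f(\lambda)\le E(X-\lambda)^+\to0$, convexity makes $f$ strictly decreasing where it is positive.

Delete from $V$ the nodes that have two even coordinates and $x_v<EX$. The remaining set is connected, so $f(EX)\ge\frac14E(EX-X)^+>0$. By continuity, $\lambda_c>EX$.

Finally, a tour of a spanning tree shows that there are at most $16^sN$ connected sets of size $s$. For standard Gaussian noise each satisfies $P(x(S)-3s>t)\le e^{-9s/2-3t}$. Since $16e^{-9/2}<1$, we get $F_n(3)=O_P(\log N)$, so $\lambda_c\le3$. ∎

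Call random sets $S=S_n\in\Lambda$ **near-optimal for $\lambda$** if $w(S)\ge fN-o_P(N)$.

**Lemma 10.** *Let $\lambda<\lambda_c$. There is a constant $K$ such that, for every near-optimal $S$ and every large fixed $r$, the fraction of $B\in\mathcal B_r$ with $S\cap\partial B=\emptyset$ is at most $K/r+o_P(1)$. This also holds along subsequences of $n$.*

*Proof.* By Eq.(7) and the law of large numbers, $\sum_B(W_B+\kappa_B)\le(f+4\beta/r)N+o_P(N)$. Combining this with Eq.(6) gives
$$\sum_{B:\ S\cap\partial B=\emptyset}(W_B+\kappa_B)\le\frac{4\beta N}r+o_P(N).$$
Every term is non-negative. By Eq.(7), Efron–Stein and Chebyshev, all but a fraction $O(r^{-2})+o_P(1)$ of the squares have $W_B\ge fr^2/2$. Since $f>0$, the fraction of missed rings is at most $8\beta/(fr)+O(r^{-2})+o_P(1)$. ∎

### B. Proof of Lemma 2

Put $v_m=E[d_m^2\mid\mathcal F_{m-1}]$ and $K=E\xi^2$, so that $0\le v_m\le K$. Let $a(I)$ be the average of $v_m$ over $I$. Suppose the conclusion fails. Along a subsequence, $H^{-1}\sum_mEv_m\to c>0$.

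*Step 1: choosing a scale.* Let $\mathcal E_{n,j}$ be the average of $E\,a(I)^2$ over the level-$j$ intervals. For $j<j'$,
$$\mathcal E_{n,j}-\mathcal E_{n,j'}=\operatorname*{avg}_{J\text{ of level }j}E\big(a(J)-a(\hat J)\big)^2\ge0,$$
where $\hat J$ is the level-$j'$ interval containing $J$. Pass to a subsequence along which $\mathcal E_{n,j}$ converges for every $j$. The limits are non-increasing in $j$ and non-negative, so they converge as $j\to\infty$.

We can therefore let $j=j_n\to\infty$ so slowly that $4^{2j}$ divides $H$, that $\gamma_n:=\mathcal E_{n,j}-\mathcal E_{n,2j}\to0$, and that
$$P\big(d(I)<-C\sqrt h\big)\to0. \tag{8}$$
Here $h=4^{2j}$, and $I$ is a uniformly random level-$2j$ interval, independent of everything else.

*Step 2: predicting the variance.* Choose $\delta_n\to0$ such that $\delta_n4^j$ is a positive integer and $\gamma_n/\delta_n\to0$. Let $I_0$ be the union of the first $\delta_n4^j$ level-$j$ intervals in $I$, and let $I_1=I\setminus I_0$. By Jensen's inequality,
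$$E\big(a(I_0)-a(I)\big)^2\le\gamma_n/\delta_n\to0 .$$
Set $Q=h^{-1}\sum_{m\in I_1}v_m$. Since $|Q-a(I)|\le K\delta_n$, we have $Q-a(I_0)\to0$ in probability. Also $E\,d(I_0)^2/h\le K\delta_n\to0$.

*Step 3: the limit.* Fix $t\in\mathbb R$. Taylor's formula and dominated convergence give
$$\Big|E\big[e^{itd_m/\sqrt h}\mid\mathcal F_{m-1}\big]-1+\frac{t^2v_m}{2h}\Big|\le E\min\Big\{\frac{t^2\xi^2}h,\frac{|t|^3\xi^3}{h^{3/2}}\Big\}=o(1/h).$$
So each factor $\exp(itd_m/\sqrt h+t^2v_m/(2h))$ has conditional mean $1+o(1/h)$, uniformly. Partial products of these factors over $I_1$ have modulus at most $e^{t^2K/2}$. By telescoping, conditionally on $I$ and on the past up to the end of $I_0$, the variable
$$\exp\big(it\,d(I_1)/\sqrt h+t^2Q/2\big)$$
has mean $1+o(1)$, uniformly. Multiply by $e^{-t^2a(I_0)/2}$, which is determined by this conditioning, and take expectations. Step 2 then gives
$$Ee^{it\,d(I)/\sqrt h}-Ee^{-t^2a(I)/2}\to0 .$$

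Along a further subsequence, $a(I)$ converges in law to a variable $a\in[0,K]$ with $Ea=c$. Hence $d(I)/\sqrt h\Rightarrow\sqrt a\,Z$, where $Z$ is standard normal and independent of $a$. Since $c>0$, we have $P(\sqrt aZ<-C)>0$. This contradicts Eq.(8). ∎

### C. Proof of Theorem 3

Let $s_n$ be a power of two of order $\sqrt n$. List the squares of $\mathcal B_{s_n}$ one after another. Within each square, list the nodes quadrant by quadrant, recursively. This orders $H=N-o(N)$ nodes, and we put the remaining nodes last. For fixed $r=2^j$ and large $n$, the level-$j$ intervals are squares of $\mathcal B_r$, and they account for all but a fraction $o(1)$ of $\mathcal B_r$.

Take $L$ and $C$ valid for both statistics. Let $R=Y_n-Y'_n$, and let $d_m$ be its Doob martingale differences in this order. By (L1), $|d_m|\le2L(|x_m|+E|X|)$. In particular, the last $N-H$ differences contribute $o(N)$ to the variance.

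Put $\Delta_B=R(x)-R(x^B)$. If the interval $I$ lists $B$, then
$$d(I)=E[\Delta_B\mid\mathcal F_{\max I}]. \tag{9}$$
The pair $(x,x^B)$ is exchangeable, so (L2) also holds with their roles reversed. The terms $W_B$ cancel in $R$. Hence $p_B=P(|\Delta_B|>2Cr)$ satisfies
$$\lim_r\limsup_n\operatorname{avg}_Bp_B=0.$$

Efron–Stein, applied conditionally on the values outside $B$, gives $E\Delta_B^2\le8L^2r^2\operatorname{Var}X$. By Eq.(9), Markov's inequality and Cauchy–Schwarz,
$$P\big(|d(I)|>(2C+1)r\big)\le\frac{E(|\Delta_B|-2Cr)^+}r\le\big(8L^2p_B\operatorname{Var}X\big)^{1/2}.$$
Averaging over $I$ verifies Eq.(4). Lemma 2 gives $\operatorname{Var}R=o(N)$. ∎

### D. Proof of Theorem 4

*Locality.* $F_n$ satisfies (L1) with $L=1$. Let $S$ be optimal for $x$, and suppose it meets $\partial B$. Replace $S\cap B$ by the set attaining $W_B(x^B)$. Lemma 9 gives
$$F_n(x^B)-F_n(x)\ge W_B(x^B)-W_B(x)-\kappa_B(x). \tag{10}$$
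By the law of large numbers, $P(\kappa_B>(4\beta+1)r)\to0$ as $r\to\infty$. Together with Lemma 10, this proves (L2).

*Block approximation.* Let $Y_{n,\ell}=\sum_{D\in\mathcal B_\ell}F_D$. Take any powers of two $\ell_n\to\infty$ with $\ell_n=o(n)$. For a fixed power of two $r$, all but a fraction $o(1)$ of the squares of $\mathcal B_r$ lie in a block $D$. Resampling such a square changes only $F_D$. So (L2) for the grid of side $\ell_n$ gives (L2) for $Y_{n,\ell_n}$, and (L1) is clear. By Thm.3,
$$\operatorname{Var}(F_n-Y_{n,\ell_n})=o(N).$$
If Eq.(5) failed, a diagonal choice would produce a sequence $\ell_n$ violating this. So Eq.(5) holds.

*Normality.* Put $\sigma_\ell^2=\ell^{-2}\operatorname{Var}F_\ell$. For fixed $\ell$, the variable $Y_{n,\ell}$ is an IID sum. After centering and division by $n$, it converges to $\mathcal N(0,\sigma_\ell^2)$. By Eq.(5),
$$\lim_\ell\limsup_n\big|n^{-1}\sqrt{\operatorname{Var}F_n}-\sigma_\ell\big|=0 .$$
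Hence $\sigma_\ell$ and $n^{-1}\sqrt{\operatorname{Var}F_n}$ have a common finite limit $\sigma$. The $L^2$ approximation in Eq.(5) then transfers the normal limit to $F_n$. Applying the same argument to linear combinations gives joint convergence.

*Positivity.* Since $f>0$, we have $P(X>\lambda)>0$. As $X$ is non-degenerate, there is $a\ge\lambda$ with $0<P(X\le a)<1$. Let $A_v$ be the event that $x_v\le a$ and that $v$ belongs to, or is adjacent to, the optimal set $S$.

Suppose a square $B$ meets $S$ and contains a value at most $a$. Then $A_v$ holds for some $v\in B$. This is immediate if $B\subseteq S$. Otherwise some node of $B\setminus S$ is adjacent to $S$, and optimality forces its value to be at most $\lambda$. For a large fixed $r$, Lemma 10 shows that w.h.p. at least half of the squares qualify. Thus $\sum_vP(A_v)\ge cN$ for some $c>0$ and all large $n$.

Let $x^v$ be $x$ with $x_v$ replaced by an independent copy $x'_v$. On $\{x_v\le a<x_v'\}$, the difference $F_n(x^v)-F_n(x)$ is non-negative. If $A_v$ also holds, the set $S\cup\{v\}$ shows that it is at least $x_v'-a$. Therefore
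$$\operatorname{Cov}(F_n,1_{\{x_v>a\}})=E\big[(F_n(x^v)-F_n(x))1_{\{x_v\le a<x_v'\}}\big]\ge P(A_v)\,E(X-a)^+ .$$
The indicators $1_{\{x_v>a\}}$ are independent, with variance at most one. Bessel's inequality and Cauchy–Schwarz give $\operatorname{Var}F_n\ge c^2(E(X-a)^+)^2N$. ∎

### E. Proof of Proposition 5

Suppose $\rho_c=-f'_-(\lambda_c)>0$. For $\lambda<\lambda_c$, the optimal set satisfies
$$(\lambda_c-\lambda)|S|\ge F_n(\lambda)-F_n(\lambda_c).$$
By convexity of $f$, this gives $E|S|\ge(\rho_c-o(1))N$. Gaussian integration by parts gives $\operatorname{Cov}(F_n,x_v)=P(v\in S)$, so $\operatorname{Var}F_n\ge(E|S|)^2/N$. We can thus let $\lambda_n\uparrow\lambda_c$ so slowly that, for large $n$,
$$\operatorname{Var}F_n(\lambda_n)\ge\rho_c^2N/2. \tag{11}$$

Use the penalty $\lambda_n$ from now on, and let $S'$ be optimal for $x^B$. We build a competitor for $x$ as follows. If $S'$ misses $B$, use $S'$. If it meets $\partial B$, use $(S'\setminus B)\cup\partial B$. Otherwise $S'\subseteq B$, and we use the empty set. By Lemma 9, in every case
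$$F_n(x)-F_n(x^B)\ge-(W_B+\kappa_B)(x^B)-\kappa_B(x)-Z_B,$$
where $Z_B=1_{\{\emptyset\ne S'\subseteq B\}}\sum_{v\in B}|x^B_v-\lambda_n|$.

We bound the three terms on the right.

- The variable $(W_B+\kappa_B)(x^B)$ is independent of $x$. By Eq.(7) its mean is at most $f(\lambda_n)r^2+O(r)$, and $f(\lambda_n)\to0$.
- For a suitable constant $C'$, $P(\kappa_B(x)>C'r)\to0$ as $r\to\infty$, uniformly in $n$.
- Each $x^B$ has the law of $x$, so $\sum_BEZ_B\le E\max_B\sum_{v\in B}|w_v|=o(N)$ for fixed $r$. Thus $\operatorname{avg}_BEZ_B\to0$.

Take conditional expectations as in Eq.(9). The Doob martingale of $F_n(\lambda_n)$, in the order of Sec.C, then satisfies Eq.(4). Lemma 2 gives $\operatorname{Var}F_n(\lambda_n)=o(N)$, contradicting Eq.(11). Hence $f'_-(\lambda_c)=0$.

Taking $S=V$ gives $f(\lambda)\ge-\lambda$, so the slope of $f$ tends to $-1$ as $\lambda\to-\infty$. The subgradients of $f$ on $(-\infty,\lambda_c)$ therefore cover $(-1,0)$. ∎

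### F. Proof of Theorem 6

A modification inside a square changes the size of the set. The next lemma lets us restore the size at negligible cost. Call the squares of $\mathcal B_3$ *cells*. Each cell consists of a center and a ring of eight nodes.

**Lemma 11.** *Let $X$ be standard Gaussian, $\lambda<\lambda_c$ and $0<\varepsilon\le1$. Let $S$ be near-optimal for $\lambda$. For some $c>0$, w.h.p. there are at least $cN$ cells of each of the following kinds:*

- *The ring lies in $S$, and the center $v$ lies in $S$ with $w_v\in(\varepsilon,2\varepsilon)$.*
- *The ring lies in $S$, and the center $v$ lies outside $S$ with $w_v\in(-2\varepsilon,-\varepsilon)$.*

*Proof.* Fix one of the two intervals. Call a cell *special* if its center weight is in that interval and all its ring weights exceed $1$. Obtain $\bar w$ from $w$ by lowering the ring weights of special cells to $1$. Let $\bar S$ maximize $\bar w$ over $\Lambda$, with value $\bar F\le F_n$. Given $\bar w$ and the list of special cells, the excesses $w_v-\bar w_v$ on special rings are IID and unbounded above.

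We claim that $\limsup E\bar F/N<f$. Efron–Stein, with the cells and the uncovered nodes as inputs, gives $\operatorname{Var}\bar F=O(N)$. So if the claim fails, then along a subsequence $\bar F/N\to f$ in probability, and $\bar S$ is near-optimal for $\lambda$.

Choose a large multiple $r$ of $3$, and then a large $K$. By Lemma 10 and the law of large numbers, w.h.p. at least half of the squares $B\in\mathcal B_r$ meet $\bar S$, contain a special cell, and satisfy $\sum_{v\in B}|\bar w_v|\le K$. Under the conditioning above, each such square independently contains an excess greater than $K+1$ with probability at least some $p>0$.

Add to $\bar S$ the whole of every square where this happens. The result is connected, and its $w$-weight is at least $\bar F$ plus the number of added squares. Thus $F_n\ge\bar F+c_1N$ w.h.p., for some $c_1>0$. This contradicts Lemma 1 and proves the claim.

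It follows that, w.h.p.,
$$\sum_{v\in S}(w_v-\bar w_v)\ge w(S)-\bar F\ge c_2N$$
for some $c_2>0$. Since $N^{-1}\sum_vw_v^2$ converges in probability to a constant, Cauchy–Schwarz shows that w.h.p. $S$ meets the rings of at least $c_3N$ special cells, with $c_3>0$.

In each of these cells in turn, replace the part of $S$ in the cell by the nodes of the cell that have positive weight. Lemma 9(a) preserves connectivity. Each replacement that changes the set gains at least $\varepsilon$. By near-optimality, only $o_P(N)$ replacements change it. The other cells are of the required kind. ∎

*Proof of (a).* We first show that the optimizer of $M_n(k)$ is near-optimal for $\lambda$. Fix $\delta\in(0,1)$ and $r$. For $B\in\mathcal B_r$, let $A_B^\pm$ attain $W_B$ at penalty $\lambda\pm\delta$, and put $U^\pm=\bigcup_BA_B^\pm$. By Eq.(7) and $-\rho\in\partial f(\lambda)$,
$$w(U^\pm)\mp\delta|U^\pm|\ge\big(f\mp\delta\rho-O(1/r)\big)N-o_P(N).$$
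Also $w(U^\pm)\le fN+o_P(N)$. Hence $|U^+|\le\rho N$ and $|U^-|\ge\rho N$, up to errors $O(N/(\delta r))+o_P(N)$.

Switch the squares from $A_B^+$ to $A_B^-$ one at a time. Each switch changes the size by at most $r^2$, so some set $U$ in this sequence has
$$\big||U|-k\big|\le O(N/(\delta r))+o_P(N).$$
This set is connected. Since $w(A_B^\pm)\ge W_B-\delta r^2$, it satisfies $w(U)\ge(f-\delta-O(1/r))N-o_P(N)$.

Reach size exactly $k$ by adding adjacent nodes or deleting leaves of a spanning tree. The weight changes by at most $\|w\|_2\,\big||U|-k\big|^{1/2}$. Letting $r\to\infty$ and then $\delta\to0$, and using $M_n(k)-\lambda k\le F_n(\lambda)$, we get
$$M_n(k)-\lambda k=fN+o_P(N). \tag{12}$$

Now we check that $M_n(k)-\lambda k$ is $\lambda$-local. (L1) is clear. Fix $r$, let $S$ be the optimizer, and apply Lemma 11 with $\varepsilon=r^{-2}$. If $S$ meets $\partial B$, make the replacement used in Eq.(10). It changes the size by at most $r^2$.

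W.h.p. there are more than $r^2$ cells of each kind disjoint from $B$. Restore the size by adding or deleting centers of such cells. Their rings keep the set connected, and the total loss is at most $2\varepsilon r^2=2$. So Eq.(10) holds for $M_n(k)$ with an extra term $-2$, and Lemma 10 gives (L2). Thm.3 and Thm.4 now prove (a).

*Proof of (b).* We first bound the contribution of small sets. For any finite-variance noise, any $b$ and any $t>0$, Cauchy–Schwarz gives
$$\max_{1\le|S|\le\delta N}\frac{(x(S)-b|S|)^2}{|S|}\le t^2\delta N+\sum_v(x_v-b)^21_{\{|x_v-b|>t\}}. \tag{13}$$
Taking $t$ large and then $\delta$ small makes the right side an arbitrarily small multiple of $N$, w.h.p.

For $s\in(0,\rho_0)$, let $m(s)=\min_{\lambda'}\{f(\lambda')+\lambda's\}$. Every minimizer lies in $(\lambda_c/2,\lambda_c)$. The function $m$ is positive and concave, and $m(s)\le\lambda_cs$. At each point of differentiability,
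$$m'(s)>\lambda_c/2\ge m(s)/(2s).$$
So $m(s)/\sqrt s$ is strictly increasing on $(0,\rho_0)$.

Let $S$ attain $T_n^{\le k}$. By Eq.(12), $T_n^{\le k}\ge(m(\rho)/\sqrt\rho-o_P(1))\,n$. By Eq.(13), $|S|/N$ is bounded away from zero w.h.p. The bound $x(S)\le F_n(\lambda')+\lambda'|S|$ and Lemma 1 give $x(S)/N\le m(|S|/N)+o_P(1)$. Strict monotonicity now forces $|S|/N\to\rho$ and $x(S)/N\to m(\rho)$ in probability. Thus $S$ is near-optimal for $\lambda$.

Choose $\varepsilon\in(0,1]$ with $\lambda-2\varepsilon>m(\rho)/(2\rho)$. By Lemma 11, w.h.p. some node $v\notin S$ adjacent to $S$ has $x_v>x(S)/(2|S|)$. Since $(1+\frac1{2|S|})^2\ge1+\frac1{|S|}$, adding $v$ increases $x(S)/\sqrt{|S|}$. Hence $|S|=k$ and $T_n^{\le k}=M_n(k)/\sqrt k$ w.h.p.

Part (a) gives the stated limit with centering $EM_n(k)/\sqrt k$. Finally, $T_n^{\le k}$ is 1-Lipschitz in the Euclidean norm, so the Gaussian Poincaré inequality bounds its variance by one. By uniform integrability, its mean differs from this centering by $o(1)$. ∎

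### G. Proof of Theorem 7

Let $b<\lambda_c$. The identity $\max_{u\ge0}u(y-us)=(y^+)^2/(4s)$, valid for $s>0$, gives
$$\big(T_n(b)^+\big)^2=4\max_{\lambda\ge b}\,(\lambda-b)F_n(\lambda). \tag{14}$$
For $t>0$ and $\lambda\ge b+t$,
$$(\lambda-b)F_n(\lambda)\le\sum_v(x_v-b)^21_{\{x_v-b>t\}}. \tag{15}$$
Thus $(\lambda-b)f(\lambda)\to0$ as $\lambda\to\infty$. Its maximum is positive and attained, and $\mathcal K(b)\subset(b,\lambda_c)$.

*Part (a).* The function $b\mapsto\max_\lambda(\lambda-b)f(\lambda)$ is convex, so it is differentiable outside a countable set. For every $\lambda\in\mathcal K(b)$, the number $-f(\lambda)$ is a subgradient at $b$. Since $f$ is injective below $\lambda_c$, the set $\mathcal K(b)$ is a single point wherever the derivative exists.

*Parts (b) and (c).* Let $\mathcal K(b)=\{\lambda_1,\dots,\lambda_q\}$. Take disjoint compact intervals $J_i\subset(b,\infty)$ with $\lambda_i$ in the interior of $J_i$, and set
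$$U_i=\max_{\lambda\in J_i}(\lambda-b)F_n(\lambda).$$
By Lemma 1, Eq.(14) and Eq.(15), w.h.p. $T_n(b)=\max_i2\sqrt{U_i}$. A maximizer $\hat\lambda$ for $U_i$ tends to $\lambda_i$ in probability. The set $S$ attaining $F_n(\hat\lambda)$ is therefore near-optimal for $\lambda_i$.

We check that $U_i/(\lambda_i-b)$ is $\lambda_i$-local. (L1) holds because $J_i$ is bounded. Define $W_B$ and $\kappa_B$ at penalty $\lambda_i$. If $S$ meets $\partial B$, the replacement used in Eq.(10) gives
$$U_i(x^B)-U_i(x)\ge(\hat\lambda-b)\Big(W_B(x^B)-W_B(x)-\kappa_B(x)-|\hat\lambda-\lambda_i|r^2\Big).$$
For fixed $r$, the law of $W_B(x^B)-W_B(x)-\kappa_B(x)$ depends on neither $B$ nor $n$. Replacing $\hat\lambda$ by $\lambda_i$ thus changes the right side by $o_P(1)$, at a rate that does not depend on $B$. Lemma 10 gives (L2).

By Thm.3,
$$U_i-EU_i=(\lambda_i-b)\big(F_n(\lambda_i)-EF_n(\lambda_i)\big)+o_P(n).$$
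Also $EU_i/N\to(\lambda_i-b)f(\lambda_i)>0$. Expanding the square root gives
$$2\sqrt{U_i}-2\sqrt{EU_i}=\sqrt{\frac{\lambda_i-b}{f(\lambda_i)}}\cdot\frac{F_n(\lambda_i)-EF_n(\lambda_i)}n+o_P(1).$$
Thm.4 proves (c). When $q=1$ the limit is a non-degenerate normal law, so the median of $T_n(b)$ differs from the centering by $o(1)$. This proves (b). ∎

### H. Proof of Corollary 8

The statement about the level follows from the limit theorems. Adding the signal changes $F_n$ and $M_n$ by at most $\mu|S_0|=o(n)$, which does not affect their limits.

For the scan statistics, the null maximum is at least $cn$ w.h.p., for some $c>0$. Each score increases by at most $\mu|S_0|=o(n)$. By Eq.(13), for a small fixed $\delta$, w.h.p. no set of size at most $\delta N$ is optimal either before or after the signal is added. The score of each larger set changes by at most $\mu|S_0|/\sqrt{\delta N}=o(1)$. So the limit law is again unchanged. ∎
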